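\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\title{\textbf{Followers as actuators: Stackelberg--Nash control of coupled stochastic parabolic systems that the leader cannot control alone}}
\author{Claude}
\date{Autonomous unpublished manuscript}

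\begin{document}
\maketitle

\begin{abstract}
We ask whether the leader of a Stackelberg--Nash game can gain controllability from the reaction of its followers. The state solves two coupled linear stochastic parabolic equations. The leader acts locally on the first drift and globally on both diffusion terms. The followers act on the first drift and track the first component or both. We assume that, on an open set where the leader acts and the followers observe, the first component does not drive the second, while the second drives the first with a fixed sign.

In dimension at least two we prove null controllability in any time, for targets that decay fast enough at the final time, under a local condition on one follower. Its region must have two transversal flat faces, accessible from the leader, well inside an unobserved ball where the coupling matrix is constant and the first component does drive the second. Elsewhere the coefficients are merely bounded and adapted. We give examples of this kind that are not even approximately controllable without the followers. In them, the leader's cost grows exactly linearly with the followers' penalty.

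We also treat follower regions of any shape in any dimension, for deterministic, autonomous, nonresonant coefficients, unweighted costs and an observation set accessible from the leader. There the leader has approximate controllability if and only if all the players have it when they cooperate.
\end{abstract}

\noindent\textbf{Keywords:} Stackelberg--Nash strategies; Coupled stochastic parabolic systems; Null controllability; Indirect control; Nonradiating sources.

\medskip
\noindent\textbf{AMS Mathematics Subject Classification:} 93B05, 93B07, 93E20, 35Q91.

\section{Introduction}

In a hierarchical control problem, several agents act on one system with different aims. A leader announces its control. The followers answer with a Nash equilibrium for their own costs, and the leader, who anticipates this answer, tries to reach a prescribed final state.

For parabolic equations this scheme goes back to Lions \cite{Li} and to D\'iaz and Lions \cite{DL}, and null controllability was obtained in \cite{AFS}. Deterministic coupled systems are treated in \cite{HTP,HT,AS,GLY}, and stochastic equations in \cite{OBEM,EO2}. Our starting point is the paper of Elgrou and Oukdach \cite{EO} on two coupled stochastic equations. They assume that the coefficient $a_{21}$, through which the first component drives the second, is bounded away from zero on part of the leader's region.

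As far as we know, the hypotheses in this literature always make the system controllable by the leader alone, and the theorems say that controllability survives the followers' reaction. For a scalar heat equation nothing else can happen, because every open set is a good control region. Coupled systems are different. One control suffices if $a_{21}$ has a strict sign on part of the control region \cite{GT}. If $a_{21}$ is supported elsewhere, there are positive results under geometric conditions \cite{AL}, but approximate controllability can fail \cite{BO} and a minimal time can appear \cite{ABGT}. A follower may then be better placed than the leader. This suggests the following question, which we have not seen raised.

\begin{quote}
\emph{Can the leader control a system that it cannot control alone, by making it in the followers' own interest to do the work?}
\end{quote}

We show that it can, under the assumptions of Section \ref{ssmain}. The leader changes the state where the followers are watching, and this shapes their response in their own regions. What the leader needs for this is the reverse coefficient $a_{12}$, on which \cite{GT,EO} impose no condition other than boundedness.

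The difficulty is that a follower's response is not an arbitrary function on its region. In the adjoint system, the leader sees only the field that a source in that region produces outside it, and some sources produce no such field. We exclude them in two ways. The first is local. It is inspired by the fact that corners and edges always scatter \cite{BPS,EH,Bl}, and we expand in Taylor series at an edge, as in \cite{EH}. The stability estimates of \cite{BL} for corner scattering are logarithmic. We prove an almost H\"older estimate for our parabolic system, which is strong enough for an iteration of Lebeau--Robbiano type \cite{LR,Mi}. The second way is global. It separates forward from backward time frequencies, an idea used for cascade systems by Kavian and de Teresa \cite{KT}, and then uses a Lyapunov equation. In both cases we argue path by path. Reductions of stochastic to deterministic estimates in the presence of diffusion controls appear in \cite{Liu,LW}.

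\subsection{Statement of the problem}

Let $T>0$, let $G\subset\R^N$ be a smooth bounded domain, and let $m\ge1$. Let $G_0,G_1,\dots,G_m$ and $\cO_d$ be nonempty open subsets of $G$, with $G_0\cap G_i=\emptyset$ for $i\geq1$. We write $Q=(0,T)\times G$, $Q_0=(0,T)\times G_0$ and $Q_d=(0,T)\times\cO_d$. The indicator of a set $S$ is $\chi_S$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2(G;\R^2)$. All equations posed in $Q$ carry homogeneous Dirichlet conditions.

Let $W$ be a real Brownian motion and $\{\cF_t\}$ its augmented natural filtration. A subscript $\cF$ indicates adapted processes. Given $A=(a_{ij})\in L^\infty_\cF(0,T;L^\infty(G;\R^{2\times2}))$ and $e_1=(1,0)^T$, we consider the system of \cite{EO}:
\begin{equation}\label{state}
\begin{cases}
dy-\Delta y\,dt=\Big[Ay+\Big(u_1\chi_{G_0}+\displaystyle\sum_{i=1}^m v_i\chi_{G_i}\Big)e_1\Big]dt+(u_2,u_3)^T\,dW&\text{in }Q,\\
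y(0)=y^0\in L^2(G;\R^2).
\end{cases}
\end{equation}
The leader chooses
\[
u=(u_1,u_2,u_3)\in\mathscr U=L^2_\cF(0,T;L^2(G_0))\times L^2_\cF(0,T;L^2(G))^2 .
\]
Follower $i$ chooses $v_i$, with $\varrho v_i\in\mathscr H_i=L^2_\cF(0,T;L^2(G_i))$, and has the cost
\begin{equation}\label{cost}
J_i=\frac{\alpha_i}2\,\E\iint_{Q_d}|M(y-y^i_d)|^2\,dx\,dt+\frac\beta2\,\E\iint_{(0,T)\times G_i}\varrho^2|v_i|^2\,dx\,dt .
\end{equation}
Here $y^i_d\in L^2_\cF(0,T;L^2(\cO_d;\R^2))$, $\alpha_i>0$ and $\beta\ge1$. The matrix $M$ is either the identity or $\operatorname{diag}(1,0)$, and $\varrho=\varrho(t)\ge1$ is real analytic on $(0,T)$. A common $\beta\ge 1$ is no restriction, since each $J_i$ may be multiplied by a positive constant. The weight $\varrho=e^{c/(t(T-t))}$ gives the functionals $J_i$ and $J_i^1$ of \cite{EO}, and $\varrho=1$ gives their $J_i^2$ and $J_i^3$.

For every $u$ there is a unique Nash equilibrium, that is, a unique $(v_1,\dots,v_m)$ in which each $v_i$ minimizes $J_i$ when the other controls are fixed (Proposition \ref{nash}). We denote the corresponding state by $y^u$. The game is \emph{approximately controllable} if, for all $y^0$ and $y_d^i$, the set $\{y^u(T):u\in\mathscr U\}$ is dense in $L^2_{\cF_T}(\Omega;L^2(G;\R^2))$.

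\subsection{The main results}\label{ssmain}

Our assumption on the leader's region is the following.

\begin{enumerate}[(H1)]
\item There are a ball $\cO_0\subset G_0\cap\cO_d$ and $a_0>0$ such that, almost surely,
\[
a_{21}=0\quad\text{and}\quad \pm a_{12}\ge a_0\qquad\text{in }(0,T)\times\cO_0,
\]
with a fixed choice of sign.
\end{enumerate}

In particular, $a_{21}$ may vanish on all of $G_0$. Let $U$ be the connected component of $G\setminus\bigcup_{i=1}^m\overline{G_i}$ that contains $\cO_0$. This is the part of $G$ accessible from the leader without crossing a follower's region.

For null controllability we add a local assumption on one follower. In it, $K\geq 2$ is a constant depending only on $N$, which is fixed in the proof of Proposition \ref{interp}.

\begin{enumerate}[(H1),start=2]
\item There are $x_0\in G$, $r>0$, two distinct hyperplanes $\Pi_1,\Pi_2$ through $x_0$, and a connected component $V$ of $G_1\cap B_r(x_0)$, with the following properties.
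\begin{enumerate}[(a)]
\item The ball $B_{Kr}(x_0)$ lies in $G$ and meets none of $\cO_d,G_2,\dots,G_m$. On $(0,T)\times B_{Kr}(x_0)$, $A$ equals a deterministic constant matrix $A_0=(a^0_{ij})$ with $a^0_{21}\ne0$.
\item For $j=1,2$, there is a ball $D_j\subset B_r(x_0)$ centered on $\Pi_j$, which $\Pi_j$ cuts into open halves $D_j^+\subset V$ and $D_j^-\subset U$.
\end{enumerate}
\end{enumerate}

Here is the model case, for $N\ge2$. The $G_i$, $i\geq1$, are cubes with disjoint closures in $G\setminus\overline{\cO_d}$, and $A$ is constant, with $a_{21}\neq0$, near one point of an edge of $G_1$ (a corner if $N=2$). The edge itself plays no role in (H2). If it is rounded off at a small enough scale, so that $G_1$ becomes smooth, (H2) still holds.

\begin{thm}\label{main}
Let $N\ge2$ and assume \textnormal{(H1)} and \textnormal{(H2)}. There exist $C>0$ and a continuous function $\rho:[0,T)\to[1,\infty)$, both independent of $\beta$, with the following property. For every $\beta\ge1$, every $y^0$, and all targets with $\E\iint_{Q_d}\rho^2|y_d^i|^2<\infty$, there is $u\in\mathscr U$ such that
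\[
y^u(T)=0\quad\text{in }G,\quad\mathbb P\text{-a.s.}
\]
The control of least norm with this property satisfies
\begin{equation}\label{costbound}
|u|_{\mathscr U}^2\le C\Big(\beta^2\|y^0\|^2+\sum_{i=1}^m\E\iint_{Q_d}\rho^2|y_d^i|^2\,dx\,dt\Big).
\end{equation}
\end{thm}

The next result shows that the followers can be indispensable, and that the factor $\beta^2$ is optimal.

\begin{thm}\label{example}
Let $N\ge2$ and $G_0\cap\cO_d\ne\emptyset$. Let $G_1,\dots,G_m$ be cubes whose closures are pairwise disjoint and contained in $G\setminus(\overline{G_0}\cup\overline{\cO_d})$. There is a deterministic matrix $A\in C_c^\infty(G;\R^{2\times2})$ satisfying \textnormal{(H1)} and \textnormal{(H2)} such that, for every $T>0$:
\begin{enumerate}[(i)]
\item with $v_1=\dots=v_m=0$, system \eqref{state} is neither null controllable nor approximately controllable;
\item for zero targets, the leader's cost
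\[
\mathcal C(\beta)=\sup_{\|y^0\|\le1}\min\{|u|_{\mathscr U}:y^u(T)=0\}
\]
satisfies $c\beta-1\le\mathcal C(\beta)\le C\beta$ for all $\beta\ge1$, with $c,C>0$ independent of $\beta$.
\end{enumerate}
\end{thm}

For approximate controllability of autonomous systems, (H2) is not needed and we obtain an equivalence.

\begin{thm}\label{approx}
Let $N\ge1$. Assume \textnormal{(H1)}, $\cO_d\subset U$ and $\varrho=1$. Suppose that $A=A(x)$ is deterministic, and that the eigenvalues of the Dirichlet operator $\cA=\Delta+A$ satisfy
\begin{equation}\label{nonres}
\lambda+\lambda'\ne0\qquad\text{for all }\lambda,\lambda'\in\operatorname{spec}\cA .
\end{equation}
Then the game is approximately controllable if and only if \eqref{state} is approximately controllable when $u,v_1,\dots,v_m$ are all chosen freely. This is the case if $a_{21}\ne0$ almost everywhere on a nonempty open subset of some $G_i$.
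\end{thm}

\begin{rmk}
None of these theorems requires the followers' penalties to be large. In Theorem \ref{example}, large penalties are in fact the unfavorable regime: the leader's cost tends to infinity as the followers become passive.
\end{rmk}

\begin{rmk}
In Theorem \ref{main}, the condition on $a_{12}$ can be dropped if the leader may announce a rule $u_1=\widetilde u_1+k\chi_{\cO_0}y_2$, with a constant $k>|a_{12}|_\infty$. The followers then play the game with coefficient $a_{12}+k\chi_{\cO_0}$, and the theorem provides $\widetilde u_1$.
\end{rmk}

\begin{rmk}
The condition on the targets is of the same type as in \cite[Theorem 1.2]{EO}, and it holds for all targets that vanish near $t=T$. Condition \eqref{nonres} holds if the free system is exponentially stable. For a given $A$, it holds for $A+c\,\mathrm{Id}$ for all but countably many $c\in\R$.
\end{rmk}

Section \ref{secnash} treats the Nash equilibrium and the adjoint system. Section \ref{secest} contains the pathwise estimates, which are the core of the paper. The three theorems are proved in Section \ref{seccontrol}, and Section \ref{secend} lists what remains open.

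\section{Nash equilibrium}\label{secnash}

\subsection{Existence and uniqueness}

Because the followers share one observation set, the usual Lax--Milgram argument needs no condition on the parameters.

\begin{prop}\label{nash}
For each $u\in\mathscr U$ there is a unique Nash equilibrium. If the targets are zero, then
\begin{equation}\label{vsmall}
\sum_{i=1}^m|v_i|_{\mathscr H_i}\le C\beta^{-1}\big(\|y^0\|+|u|_{\mathscr U}\big),
\end{equation}
with $C$ independent of $\beta$.
\end{prop}

\begin{proof}
Put $f_i=\varrho v_i$. By linearity, $\chi_{\cO_d}My=q+\Lambda f$, where $q$ is the contribution of $(y^0,u)$ and $\Lambda f=\sum_i\Lambda_if_i$. The operators $\Lambda_i:\mathscr H_i\to L^2_\cF(0,T;L^2(\cO_d;\R^2))$ are bounded and independent of $\beta$. Each $J_i$ is convex in $f_i$, so the equilibria are the solutions of
\begin{equation}\label{nasheq}
\frac\beta{\alpha_i}f_i+\Lambda_i^*\Lambda f=\Lambda_i^*(My_d^i-q),\qquad i=1,\dots,m.
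\end{equation}
The operator $\operatorname{diag}(\beta/\alpha_i)+\Lambda^*\Lambda$ is self-adjoint and bounded below by $\beta/\max_i\alpha_i$. Both claims follow.
\end{proof}

\subsection{The adjoint system}

Set
\[
\kappa=\varrho^{-2}\in(0,1],\qquad b=\sum_{i=1}^m\alpha_i\chi_{G_i}.
\]
For $\phi^T\in L^2_{\cF_T}(\Omega;L^2(G;\R^2))$, consider
\begin{equation}\label{adj}
\begin{cases}
d\phi+\Delta\phi\,dt=\big[-A^T\phi+\beta^{-1}\chi_{\cO_d}Mh\big]dt+\Phi\,dW,&\phi(T)=\phi^T,\\
\partial_t\psi^i-\Delta\psi^i=A\psi^i+\kappa\chi_{G_i}\phi_1e_1,&\psi^i(0)=0,
\end{cases}
\qquad h=\sum_{i=1}^m\alpha_i\psi^i .
\end{equation}
This is the adjoint system of \cite{EO}, with $\psi^i$ multiplied by $\beta$. It has a unique solution. Indeed, let $\phi^0$ solve the first equation with $h=0$, and put $g_i=\alpha_i\beta^{-1}\varrho^{-1}\phi_1|_{G_i}$. By It\^o's formula, \eqref{adj} is equivalent to
\[
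\frac\beta{\alpha_i}g_i+\Lambda_i^*\Lambda g=\varrho^{-1}\phi^0_1|_{G_i},\qquad i=1,\dots,m,
\]
and the operator on the left is the one in \eqref{nasheq}.

At the equilibrium, the derivative of $J_i$ in the direction $\kappa\phi_1|_{G_i}$ vanishes:
\[
\alpha_i\,\E\iint_{Q_d}M(y^u-y_d^i)\cdot\psi^i+\beta\,\E\iint_Q\chi_{G_i}v_i\phi_1=0 .
\]
Inserting this in It\^o's formula for $\langle y^u,\phi\rangle$ gives
\begin{equation}\label{dual}
\begin{aligned}
\E\langle y^u(T),\phi^T\rangle={}&\E\iint_Q(\chi_{G_0}u_1\phi_1+u_2\Phi_1+u_3\Phi_2)\\
&+\E\langle y^0,\phi(0)\rangle+\frac1\beta\sum_{i=1}^m\alpha_i\,\E\iint_{Q_d}My_d^i\cdot\psi^i .
\end{aligned}
\end{equation}

\section{Pathwise estimates for the system \eqref{adj}}\label{secest}

In this section $A\in L^\infty(Q;\R^{2\times2})$ is a fixed sample of the coefficients. With $L=\partial_t-\Delta$ and $L^*=-\partial_t-\Delta$, we study
\begin{equation}\label{det}
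L^*\phi=A^T\phi-\beta^{-1}\chi_{\cO_d}Mh,\qquad Lh=Ah+\kappa b\,\phi_1e_1\quad\text{in }Q,\qquad h(0)=0,
\end{equation}
with $\phi(T)\in L^2(G;\R^2)$. Constants may depend on $T$, the geometry, $\alpha_i$, $\varrho$, $a_0$, $A_0$ and a bound for $|A|_\infty$. They do not depend on $\beta\ge1$, nor on $A$ in any other way. For an interval $I$, we denote by $I_k$ the concentric interval of length $2^{-k}|I|$.

\subsection{Some preliminaries}

\begin{lm}\label{energy}
Let $0<\tau\le T$, and add sources $F,F'\in L^2(Q;\R^2)$ to the two equations of \eqref{det}. For each value of $\phi(\tau)$ there is a unique solution on $(0,\tau)$, and
\[
\sup_{t\le\tau}\|\phi(t)\|+|h|_{H^1(0,\tau;L^2)\cap L^2(0,\tau;H^2)}\le C\big(\|\phi(\tau)\|+|F|_{L^2(Q)}+|F'|_{L^2(Q)}\big),
\]
with $C$ independent of $\tau$.
\end{lm}

\begin{proof}
For $g\in L^2((0,\tau)\times G)$, put $\mathcal Sg=\chi_{\cO_d}M\psi$, where $L\psi=A\psi+\sqrt{\kappa b}\,ge_1$ and $\psi(0)=0$. In terms of $g=\sqrt{\kappa b}\,\phi_1$, the system reads $g+\beta^{-1}\mathcal S^*\mathcal Sg=g_0$, where $g_0$ depends linearly and boundedly on $(\phi(\tau),F,F')$. This equation has a unique solution, and $|g|_{L^2}\le|g_0|_{L^2}$. The standard parabolic estimates, applied first to $h$ and then to $\phi$, give the result.
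\end{proof}

We shall use the Carleman estimate of Fursikov and Imanuvilov \cite{FI}, in the form of \cite[Lemma 1.3]{FG}. Let $D_0$ be a smooth bounded domain and $\cB\Subset D_0$ a ball. There are $C_0>0$ and $a\in C^2(\overline{D_0})$, equal to a constant $a^*$ on $\partial D_0$ and satisfying $0<a<a^*$ in $D_0$, with the following property. If $0<\ell\le1$, $\sigma\ge C_0/\ell$ and $\gamma(t)=\ell^2/(4t(\ell-t))$, then
\begin{equation}\label{FI}
\int_0^\ell\!\!\int_{D_0}e^{-2\sigma\gamma a}(\sigma\gamma)^3f^2\le C_0\int_0^\ell\!\!\int_{D_0}e^{-2\sigma\gamma a}|Lf|^2+C_0\int_0^\ell\!\!\int_{\cB}e^{-2\sigma\gamma a}(\sigma\gamma)^3f^2
\end{equation}
for every weak solution $f$ of the Dirichlet problem with $Lf\in L^2$. The same holds with $L^*$ in place of $L$.

The next two lemmas are standard. We include their proofs because we need the dependence on the length of the time interval.

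\begin{lm}\label{prop}
Let $I$ be an interval of length $\ell\le1$, let $D\subset G$ be open and connected, and let $\cB\Subset D$ be a ball. Let $f\in L^2(I\times D;\R^k)$. Suppose that each component satisfies either $|Lf_j|\le C|f|$ in $I\times D$ or $|L^*f_j|\le C|f|$ in $I\times D$.
\begin{enumerate}[(i)]
\item For each compact $\cK\subset D$ there are $C>0$ and $\vartheta\in(0,1)$, independent of $f$ and $I$, such that
\[
|f|_{L^2(I_1\times\cK)}\le e^{C/\ell}\,|f|^\vartheta_{L^2(I\times\cB)}\,|f|^{1-\vartheta}_{L^2(I\times D)} .
\]
\item If $D=G$ and $f$ satisfies the Dirichlet condition, then $|f|_{L^2(I_1\times G)}\le e^{C/\ell}|f|_{L^2(I\times\cB)}$.
\end{enumerate}
\end{lm}

\begin{proof}
For (ii), sum \eqref{FI} over the components with $D_0=G$ and $\sigma=C/\ell$, and absorb the terms of order zero.

For (i), choose a smooth domain $D_0\Subset D$ containing $\cK\cup\overline\cB$, and numbers $a_1,a_2$ with $\max_\cK a<a_1<a_2<a^*$. Take $\xi\in C_c^\infty(D_0)$ equal to $1$ near $\{a\le a_2\}$. Apply \eqref{FI} to each $\xi f_j$, sum, and absorb the terms of order zero. The commutators are supported where $a>a_2$, and there $e^{-2\sigma\gamma a}\le Ce^{-2\sigma a_2}\gamma^{-2}$. The function $\gamma^{-2}$ vanishes at the ends of $I$ and its derivative is $O(1/\ell)$. Caccioppoli's inequality therefore gives
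\[
\int_I\int_{D_0}\gamma^{-2}|\nabla f|^2\le C\ell^{-1}|f|^2_{L^2(I\times D)} .
\]
On a concentric interval $I'$ of length $c\ell$ we have $\gamma a\le a_1$ in $\cK$. Hence
\[
|f|_{L^2(I'\times\cK)}\le Ce^{\sigma a_1}|f|_{L^2(I\times\cB)}+Ce^{-\sigma(a_2-a_1)}|f|_{L^2(I\times D)}\qquad\text{for }\sigma\ge C/\ell .
\]
Optimizing in $\sigma$ proves (i) with $I'$ in place of $I_1$ and $\vartheta=1-a_1/a_2$. To cover $I_1$, apply this to a fixed number of subintervals of $I$ of length $\ell/2$.
\end{proof}

\begin{lm}\label{analytic}
Let $|I|=\ell\le1$, and let $Lf=0$ or $L^*f=0$ in $I\times B_R$. For every multi-index $\mu$,
\[
|\partial_x^\mu f|\le e^{C/\ell}\big(8\sqrt N/R\big)^{|\mu|}\,|\mu|!\;|f|_{L^2(I\times B_R)}\qquad\text{in }I_1\times B_{R/2},
\]
where $C=C(N,R)$.
\end{lm}

\begin{proof}
By time reversal we may take $Lf=0$ and $I=(0,\ell)$. Let $\xi$ be a cutoff that vanishes near $t=0$ and near $\partial B_R$, and equals $1$ for $t\ge\ell/8$, $|x|\le7R/8$. If $\Gamma=\Gamma(t-t',x-x')$ is the heat kernel, then for $(t,x)\in I_1\times B_{R/2}$,
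\[
f(t,x)=\int_0^t\!\!\int_{B_R}\big[(\partial_{t'}\xi+\Delta\xi)\Gamma+2\nabla\xi\cdot\nabla_{x'}\Gamma\big]f\,dx'\,dt'.
\]
Replace $x$ by $\zeta\in\mathbb C^N$ with $|\zeta-x|\le R/8$. On the support of the integrand, either $|\operatorname{Re}\zeta-x'|\ge R/4\geq 2|\operatorname{Im}\zeta|$ or $t-t'\ge\ell/8$. In both cases the bracket is bounded by $e^{C/\ell}$. Cauchy's inequalities on a polydisc of radius $R/(8\sqrt N)$ finish the proof.
\end{proof}

\subsection{An estimate for jets at the intersection of two hyperplanes}

For a homogeneous polynomial $P$ on $\R^2$, let $|P|_\circ$ be the maximum of $|P|$ on the unit circle. In polar coordinates, a homogeneous polynomial of degree $d$ satisfies $\Delta P=(d^2+\partial_\theta^2)P$ on the circle. Bernstein's inequality thus gives
\begin{equation}\label{bern}
|\partial_\theta P|_\circ\le d\,|P|_\circ,\qquad|\Delta P|_\circ\le2d^2|P|_\circ .
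\end{equation}
The next lemma is a quantitative form of a positivity argument of Brelot and Choquet \cite{BC}. See \cite{Re} for polyharmonic versions of that argument and \cite{ER} for related Goursat problems.

\begin{lm}\label{fischer}
Let $s_1,s_2$ be linearly independent real linear forms on $\R^2$. Let $P,\widetilde P$ be real homogeneous polynomials of degree $d$ such that $s_1^4$ divides $P$ and $s_2^4$ divides $P-\widetilde P$. Then
\[
|P|_\circ\le C(d+1)^{16}\big(|\Delta^4P|_\circ+|\widetilde P|_\circ\big),\qquad C=C(s_1,s_2).
\]
\end{lm}

\begin{proof}
If $d\le7$, then $\widetilde P=0$ forces $P=0$, and the estimate follows because the admissible pairs form a finite-dimensional space.

Let $d\ge8$, and let $d_0\in\{7,8\}$ have the parity of $d$. Fix a point of the circle where $s_2=0$. There the polynomials $s_1^{d_0-i}s_2^i$, $0\le i\le3$, vanish to order exactly $i$. So some linear combination $H$ of them has the same angular derivatives of orders $0,\dots,3$ as $\widetilde P$ at this point, and $|H|_\circ\le Cd^3|\widetilde P|_\circ$ by \eqref{bern}. The homogeneous polynomial $P_1=P-|x|^{d-d_0}H$ is divisible by $s_1^4$ and by $s_2^4$. Thus
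\[
P_1=(s_1s_2)^4S,\qquad|\Delta^4P_1|_\circ\le|\Delta^4P|_\circ+Cd^{11}|\widetilde P|_\circ,
\]
with $S$ homogeneous of degree $d-8$.

On the circle, $\Delta^4$ multiplies the $l$-th Fourier coefficient of $P_1$ by $\prod_{i=0}^3((d-2i)^2-l^2)$. This factor is at least $1$ for $|l|\le d-8$, and $S$ has no other frequencies. By Parseval's identity,
\[
\int_0^{2\pi}(s_1s_2)^4S^2\,d\theta=\int_0^{2\pi}P_1S\,d\theta\le2\pi|\Delta^4P_1|_\circ|S|_\circ .
\]
By \eqref{bern}, $|S|\ge|S|_\circ/2$ on an arc of length $1/d$. The zeros of $s_1s_2$ on the circle are simple, so the left side is at least $cd^{-5}|S|_\circ^2$. Hence $|S|_\circ\le Cd^5|\Delta^4P_1|_\circ$, and the lemma follows.
\end{proof}

From now until the end of Section \ref{ssinterp}, we assume (H1) and (H2), take $x_0=0$, and fix $0<\tau<\tau'<T$. Constants may depend on $\tau$ and $\tau'$. Let $p(X)=\det(X-A_0)$. For $t_*\in[\tau,\tau']$, put
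\[
[f]_n=\max_{2j+|\mu|\le n}|\partial_t^j\partial_x^\mu f(t_*,0)| .
\]

\begin{lm}\label{jets}
Let $z,\widetilde z$ be smooth real functions near $(t_*,0)$, with
\begin{equation}\label{eight}
\kappa\,p(L^*)\big(\kappa^{-1}p(L)z\big)=0 .
\end{equation}
Suppose that $z=O(\operatorname{dist}(x,\Pi_1)^4)$ and $z-\widetilde z=O(\operatorname{dist}(x,\Pi_2)^4)$. Then
\[
[z]_n\le n^{Cn}[\widetilde z]_n\qquad\text{for all }n\ge2,
\]
with $C$ independent of $n$, $t_*$, $z$ and $\widetilde z$.
\end{lm}

\begin{proof}
Use orthonormal coordinates $x=(x',x'')\in\R^2\times\R^{N-2}$ in which $\Pi_j=\{s_j(x')=0\}$, and write $\Delta=\Delta'+\Delta''$. Equation \eqref{eight} has the form
\begin{equation}\label{eight2}
(\Delta')^4z=\sum_{\substack{k_1+k_2+k_3\le4\\k_3\le3}}c_k(t)\,\partial_t^{k_1}(\Delta'')^{k_2}(\Delta')^{k_3}z,
\end{equation}
where the $c_k$ are analytic near $[\tau,\tau']$. Fix $r_0>0$ so small that their Taylor coefficients in the variable $(t-t_*)/r_0$ are absolutely summable, uniformly in $t_*$. Write the formal Taylor series of $z$ as
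\[
\sum_{d,j,\eta}z_{d,j,\eta}(x')\Big(\frac{t-t_*}{r_0}\Big)^j(x'')^\eta,
\]
with $z_{d,j,\eta}$ homogeneous of degree $d$, and do the same for $\widetilde z$. For fixed $n$ and $0\le d\le n$, set
\[
Z_d=\max\big\{|z_{d',j,\eta}|_\circ:\ d'\le d,\ d'+2j+|\eta|\le n\big\},\qquad Z_{-1}=0,
\]
and define $\widetilde Z_d$ likewise.

Let $d+2j+|\eta|\le n$. We claim that
\[
|(\Delta')^4z_{d,j,\eta}|_\circ\le Cn^8Z_{d-1}.
\]
For $d<8$ the left side is zero. For $d\ge8$, compare the terms of index $(d-8,j,\eta)$ in \eqref{eight2}. The right side involves only the polynomials $z_{d',j',\eta'}$ with
\[
d'=d-8+2k_3\le d-2,\qquad j'\le j+k_1,\qquad|\eta'|=|\eta|+2k_2 .
\]
These indices satisfy $d'+2j'+|\eta'|\le n$. Each of $\partial_t$, $\Delta''$ and $\Delta'$ costs a factor at most $Cn^2$, and multiplication by $c_k$ costs a constant. This proves the claim.

Lemma \ref{fischer} applies to the pair $(z_{d,j,\eta},\widetilde z_{d,j,\eta})$ and gives $Z_d\le Cn^{24}(Z_{d-1}+\widetilde Z_n)$. After $n+1$ steps we get $Z_n\le n^{Cn}\widetilde Z_n$. Passing between Taylor coefficients and derivatives costs at most another factor $n^{Cn}$.
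\end{proof}

\subsection{An interpolation inequality for the system \eqref{det}}\label{ssinterp}

\begin{prop}\label{interp}
There is $C>0$ such that, for every interval $I=(t_0,t_0+\ell)\subset(\tau,\tau')$ with $\ell\le1$, every integer $n\ge2$ and every solution of \eqref{det},
\begin{equation}\label{interpineq}
\|\phi(t_0)\|\le e^{C/\ell}\Big(n^{Cn}\beta\,|\phi_1|_{L^2(Q_0)}+e^{-n}\|\phi(t_0+\ell)\|\Big).
\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{energy} and homogeneity, we may assume that
\[
\|\phi(t_0+\ell)\|=1,\qquad\delta:=\beta|\phi_1|_{L^2(Q_0)}\le1 .
\]
The norms of $\phi$ and $h$ in Lemma \ref{energy} are then bounded by $C$ on $(0,t_0+\ell)$.

Call a function $f$ \emph{small in} an open set $D$ if, for every compact $\cK\subset D$,
\[
|f|_{L^2(I_k\times\cK)}\le e^{C/\ell}\delta^\vartheta
\]
for some $k$, $C$ and $\vartheta\in(0,1)$ independent of $I$ and of the solution. Lemma \ref{prop}(i) gives the following rule.

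\begin{enumerate}[(P)]
\item Let $D$ be connected, let $Lf=Af$ in $I_1\times D$, and let $|f|_{L^2(I_1\times D)}\le e^{C/\ell}$. If $f$ is small in a nonempty open subset of $D$, then $f$ is small in $D$.
\end{enumerate}

\noindent\textbf{Step 1. The function $h$ is small in $U$.}
By (H1), in $I\times\cO_0$ we have
\begin{equation}\label{local}
h_1=\beta(a_{11}-L^*)\phi_1,\qquad a_{12}h_2=(L-a_{11})h_1 .
\end{equation}
Take balls $\cB_2\Subset\cB_1\Subset\cO_0$. Let $\xi_1\in C_c^\infty(I\times\cO_0)$ and $\xi_2\in C_c^\infty(I_1\times\cB_1)$ be nonnegative cutoffs with $\xi_j=1$ on $I_j\times\cB_j$. Multiply the identities \eqref{local} by $\xi_1h_1$ and $\xi_2h_2$ respectively, and integrate by parts. The bound on $h$ from Lemma \ref{energy} gives
\begin{align*}
\iint\xi_1h_1^2&=\beta\iint\phi_1\,(a_{11}-L)(\xi_1h_1)\le C\ell^{-1}\delta,\\
a_0\iint\xi_2h_2^2&\le\Big|\iint h_1\,(L^*-a_{11})(\xi_2h_2)\Big|\le C\ell^{-1}|h_1|_{L^2(I_1\times\cB_1)} .
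\end{align*}
So $h$ is small in $\cB_2$. Since $b=0$ in $U$, rule (P) shows that $h$ is small in $U$.

\medskip
\noindent\textbf{Step 2. Two lateral Cauchy problems.}
For $j=1,2$ we construct $w^j\in C^\infty(I_1\times B_r;\R^2)$ such that
\begin{equation}\label{cauchy}
Lw^j=A_0w^j+\alpha_1\kappa\phi_1e_1,\qquad w^j=0,\ \nabla w^j=0\ \text{ on }\Pi_j,\qquad|w^j|\le e^{C/\ell}.
\end{equation}
Put $R=Kr$. By (H2)(a), $L^*\phi=A_0^T\phi$ in $I\times B_R$, so $\widehat\phi=e^{tA_0^T}\phi$ satisfies $L^*\widehat\phi=0$ there. We look for $w^j=e^{tA_0}w$, where
\[
Lw=g:=\mathcal M(t)\widehat\phi,\qquad\mathcal M(t)=\alpha_1\kappa(t)\,e^{-tA_0}e_1e_1^Te^{-tA_0^T}.
\]
Let $s$ be the signed distance to $\Pi_j$, and put $\mathcal D=L+\partial_s^2$. This operator involves only time and tangential derivatives. Keeping those variables fixed, define
\begin{equation}\label{series}
w(s)=-\sum_{i\ge0}\int_0^s\frac{(s-s')^{2i+1}}{(2i+1)!}\,(\mathcal D^ig)(s')\,ds' .
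\end{equation}
Since $\partial_t\widehat\phi=-\Delta\widehat\phi$, Lemma \ref{analytic} provides $K_0=K_0(N)\ge1$ such that
\[
|\mathcal D^i\widehat\phi|\le e^{C/\ell}(K_0/R)^{2i}(2i)!\qquad\text{in }I_1\times B_{R/2}.
\]
As $\mathcal M$ is analytic near $[\tau,\tau']$, we also have $|\mathcal M^{(k)}|\le C^{k+1}k!\le C'(K_0/R)^{2k}(2k)!$. Leibniz's rule and the inequality $\binom ik\le\binom{2i}{2k}$ give
\[
|\mathcal D^ig|\le e^{C/\ell}(i+1)(K_0/R)^{2i}(2i)! .
\]
Any fixed number of further derivatives costs only a polynomial factor in $i$. We now fix
\[
K=2K_0 .
\]
Then \eqref{series} converges with all its derivatives in $I_1\times B_r$, and its sum is bounded by $e^{C/\ell}$. It satisfies $\partial_s^2w=\mathcal Dw-g$, and $w=\partial_sw=0$ at $s=0$. This proves \eqref{cauchy}.

The second equation in \eqref{cauchy} has no source. It reads
\[
\partial_s^2w_2^j=(\mathcal D-a_{22}^0)w_2^j-a_{21}^0w_1^j ,
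\]
and its right side is $O(s^2)$. Therefore
\begin{equation}\label{order4}
w_2^j=O\big(\operatorname{dist}(x,\Pi_j)^4\big).
\end{equation}

\noindent\textbf{Step 3. The difference $w^1-w^2$ is small in $B_r$.}
By (H2), $b=\alpha_1\chi_{D_j^+}$ almost everywhere in $D_j$. As $w^j$ has zero Cauchy data on $\Pi_j$, the function $f=h-\chi_{D_j^+}w^j$ solves $Lf=A_0f$ in $I_1\times D_j$. It equals $h$ in $D_j^-\subset U$. By Step 1 and (P), it is small in $D_j$. Thus $h-w^j$ is small in $D_j^+$.

The function $h-w^j$ solves the homogeneous system in the connected set $V\supset D_j^+$, so it is small in $V$. This holds for both values of $j$, so $w^1-w^2$ is small in $V$. Finally, $w^1-w^2$ solves the homogeneous system in the whole ball $B_r$, and (P) shows that it is small in $B_r$.

Apply Lemma \ref{analytic} to $e^{-tA_0}(w^1-w^2)$ in $B_{r/2}$. For some $k$ and $\vartheta$, we obtain
\begin{equation}\label{jetdiff}
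[w_2^1-w_2^2]_n\le e^{C/\ell}n^{Cn}\delta^\vartheta\qquad\text{for all }t_*\in I_k,\ n\ge2 .
\end{equation}

\noindent\textbf{Step 4. Recovering $\phi$ near the origin.}
Put $z=w_2^1$ and $\widetilde z=w_2^1-w_2^2$. Eliminate $w_1^1$ from \eqref{cauchy}, and use $L^*\phi=A_0^T\phi$. In $I_1\times B_r$, this gives
\begin{equation}\label{elim}
p(L)z=a_{21}^0\alpha_1\kappa\,\phi_1,\qquad a_{21}^0\phi_2=(L^*-a_{11}^0)\phi_1,\qquad p(L^*)\phi_1=0 .
\end{equation}
So $z$ satisfies \eqref{eight}, and by \eqref{order4} Lemma \ref{jets} applies. Since $a_{21}^0\ne0$, the first two identities in \eqref{elim} give $|\partial_x^\mu\phi(t_*,0)|\le C[z]_{|\mu|+6}$. Together with \eqref{jetdiff}, this yields
\[
|\partial_x^\mu\phi(t_*,0)|\le e^{C/\ell}n^{Cn}\delta^\vartheta\qquad\text{for }|\mu|\le n,\ t_*\in I_k .
\]
By Lemma \ref{analytic}, the remainder in the Taylor expansion of $\phi(t_*,\cdot)$ to order $n$ is at most $e^{C/\ell}(C|x|)^{n+1}$. Hence there is $r_1>0$, independent of $n$ and $I$, such that
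\begin{equation}\label{phismall}
|\phi|\le e^{C/\ell}\big(n^{Cn}\delta^\vartheta+e^{-n}\big)\qquad\text{in }I_k\times B_{r_1}.
\end{equation}

\noindent\textbf{Step 5. Conclusion.}
Take a ball $\cB\Subset D_1^-$. Apply Lemma \ref{prop}(i) to $\phi$ in $B_R$ to carry \eqref{phismall} over to $\cB$. This raises the bracket to a fixed positive power, which we compensate by using \eqref{phismall} with a fixed multiple of $n$. Step 1 controls $h$ on $\cB$. So, with new constants $k$, $C$ and $\vartheta$,
\[
|(\phi,h)|_{L^2(I_k\times\cB)}\le e^{C/\ell}\big(n^{Cn}\delta^\vartheta+e^{-n}\big).
\]
Lemma \ref{prop}(ii), applied to the four components of $(\phi,h)$, gives a bound of the same form on $I_{k+1}\times G$. By Lemma \ref{energy}, $\|\phi(t_0)\|\le C\|\phi(t)\|$ for all $t\in I$. Hence
\[
\|\phi(t_0)\|\le e^{C/\ell}\big(n^{Cn}\delta^\vartheta+e^{-n}\big).
\]
Young's inequality gives $n^{Cn}\delta^\vartheta\le n^{C'n}\delta+e^{-n}$, and \eqref{interpineq} follows.
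\end{proof}

\subsection{Unique continuation for regions of arbitrary shape}

\begin{prop}\label{uc}
Under the assumptions of Theorem \ref{approx}, let $(\phi,h)$ solve \eqref{det} with $\phi_1=0$ in $Q_0$. Then $L^*\phi=A^T\phi$ in $Q$, and $\phi_1=0$ in $(0,T)\times G_i$ for every $i$.
\end{prop}

\begin{proof}
The identities \eqref{local} use only (H1), and they give $h=0$ in $(0,T)\times\cO_0$. By Lemma \ref{prop}(i), $h=0$ in $(0,T)\times U\supset Q_d$. Hence
\[
\phi(t)=e^{(T-t)\cA^*}\phi(T),\qquad h(t)=\Big(\int_0^te^{s\cA}\cR e^{s\cA^*}ds\Big)\phi(t),\qquad\cR:=b\,e_1e_1^T\ge0 .
\]
We work in $L^2(G;\mathbb C^2)$. The operators $\cA$ and $\cA^*$ have compact resolvent and, being real, the same spectrum. As bounded perturbations of $\Delta$, they generate semigroups that are holomorphic for $\operatorname{Re}t>0$ and bounded there by $e^{C|t|}$.

\medskip
\noindent\textbf{Step 1. A Lyapunov equation.}
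We construct a bounded self-adjoint operator $\cG$ such that
\begin{equation}\label{lyap}
\int_0^te^{s\cA}\cR e^{s\cA^*}ds=\cG-e^{t\cA}\cG e^{t\cA^*},\qquad t\ge0 .
\end{equation}
Let $E$ be the Riesz projection of $\cA$ for its finitely many eigenvalues with nonnegative real part. Write
\[
\cR=\cR_0+\cR_1+\cR_1^*,\qquad\cR_0=(1-E)\cR(1-E^*),\qquad\cR_1=(1-\tfrac12E)\cR E^* .
\]
Choose a basis $(f_j)$ of $\operatorname{ran}E^*$ in which $\cA^*f_j=\lambda_jf_j+\sum_{i<j}c_{ij}f_i$. By \eqref{nonres}, each $\cA+\lambda_j$ is invertible. Define $X$ by $X=0$ on $\ker E^*$ and, recursively,
\[
(\cA+\lambda_j)Xf_j=-\cR_1f_j-\sum_{i<j}c_{ij}Xf_i .
\]
Then $\cA X+X\cA^*=-\cR_1$. The semigroup decays exponentially on $\operatorname{ran}(1-E)$, so we may put
\[
\cG=\int_0^\infty e^{s\cA}\cR_0e^{s\cA^*}ds+X+X^* .
\]
This operator satisfies \eqref{lyap}. With $g=\cG\phi(0)$, it follows that $h(t)=\cG\phi(t)-e^{t\cA}g$.

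\medskip
\noindent\textbf{Step 2. The vector $g$ is zero.}
The function $(e^{t\cA}g)|_{\cO_0}$ is holomorphic for $\operatorname{Re}t>0$, and $(\cG\phi(t))|_{\cO_0}$ is holomorphic for $\operatorname{Re}t<T$. They agree on $(0,T)$, because $h$ vanishes on $\cO_0$. So they define an entire function $F$ of exponential type.

The Borel transform $\widehat F(\zeta)=\sum_{k\geq0}F^{(k)}(0)\zeta^{-k-1}$ is holomorphic for large $|\zeta|$ and vanishes at infinity. For real $\zeta$ of large modulus,
\[
\widehat F(\zeta)=
\begin{cases}
\displaystyle\int_0^\infty e^{-\zeta t}F(t)\,dt=\big((\zeta-\cA)^{-1}g\big)\big|_{\cO_0},&\zeta>0,\\[3mm]
\displaystyle-\int_{-\infty}^0e^{-\zeta t}F(t)\,dt=\big(\cG(\zeta+\cA^*)^{-1}\phi(0)\big)\big|_{\cO_0},&\zeta<0 .
\end{cases}
\]
Both right sides are meromorphic in $\mathbb C$ and continue $\widehat F$, so they coincide. By \eqref{nonres}, they have no common pole. Thus $\widehat F$ extends to an entire function, which is zero by Liouville's theorem. Hence $F=0$. Lemma \ref{prop}(ii) gives $e^{t\cA}g=0$ for all $t>0$, and so $g=0$.

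\medskip
\noindent\textbf{Step 3. Conclusion.}
This step is the classical argument of the inertia theorem for Lyapunov equations \cite{Wi}. Differentiating \eqref{lyap} at $t=0$ gives
\[
\langle\cR f,f'\rangle=-\langle\cG f,\cA^*f'\rangle-\langle\cG\cA^*f,f'\rangle,\qquad f,f'\in D(\cA^*).
\]
Suppose that $\cG f=0$. The choice $f'=f$ gives $\cR f=0$, and an arbitrary $f'$ then gives $\cG\cA^*f=0$. Starting from $f=\phi(0)$, we find by induction that $\cR(\cA^*)^k\phi(0)=0$ for all $k$. Since $\phi$ is analytic on $(-\infty,T)$, we conclude that $\cR\phi\equiv0$.
\end{proof}

\section{Main controllability results}\label{seccontrol}

\subsection{Observability inequalities}

\begin{prop}\label{obsdet}
Assume \textnormal{(H1)} and \textnormal{(H2)}. There is a continuous nondecreasing function $\rho:[0,T)\to[1,\infty)$, independent of $\beta$ and of the sample of $A$, such that every solution of \eqref{det} satisfies
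\[
\|\phi(t)\|\le\beta\rho(t)\,|\phi_1|_{L^2(Q_0)},\qquad0\le t<T .
\]
\end{prop}

\begin{proof}
Fix $0<\tau<\tau'<T$, and put $c=\frac12\min(1,\tau'-\tau)$. Define $t_1=\tau$ and $t_{j+1}=t_j+cj^{-2}$, so that $t_j<\tau'$ for all $j$. Apply Proposition \ref{interp} on $(t_j,t_{j+1})$ with $n=j^3+1$. With $\delta=\beta|\phi_1|_{L^2(Q_0)}$, we get
\[
\|\phi(t_j)\|\le e^{Cj^3\log(2j)}\delta+e^{Cj^2-j^3}\|\phi(t_{j+1})\| .
\]
Since $\sum_{i\le k}i^3\ge k^4/4$, iteration gives
\[
\|\phi(\tau)\|\le\delta\sum_{j=1}^ke^{Cj^3\log(2j)-(j-1)^4/4}+e^{Ck^3-k^4/4}\|\phi(t_{k+1})\| .
\]
As $k\to\infty$, the series converges and the last term tends to zero. By Lemma \ref{energy}, $\sup_{t\le\tau}\|\phi(t)\|\le C_\tau\delta$. Choose $0=\tau_0<\tau_1<\cdots$ tending to $T$, and take any continuous nondecreasing $\rho\ge1$ with $\rho\ge C_{\tau_k}$ on $[\tau_{k-1},\tau_k]$.
\end{proof}

\begin{prop}\label{obs}
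Assume \textnormal{(H1)} and \textnormal{(H2)}. Every solution of \eqref{adj} satisfies
\begin{equation}\label{obsineq}
\E\|\phi(0)\|^2+\sum_{i=1}^m\E\iint_Q\rho^{-2}|\psi^i|^2\le C\beta^2\,\E\iint_Q\big(\chi_{G_0}|\phi_1|^2+|\Phi|^2\big).
\end{equation}
\end{prop}

\begin{proof}
The mild form of the backward equation is $\phi=\widetilde\phi+\xi$, where
\begin{align*}
\widetilde\phi(t)&=e^{(T-t)\Delta}\phi^T+\int_t^Te^{(s-t)\Delta}\big(A^T\phi-\beta^{-1}\chi_{\cO_d}Mh\big)ds,\\
\xi(t)&=-\int_t^Te^{(s-t)\Delta}\Phi(s)\,dW(s).
\end{align*}
We use the continuous version $\phi-\widetilde\phi$ of $\xi$. By It\^o's isometry,
\begin{equation}\label{iso}
\E\|\xi(t)\|^2\le\E|\Phi|^2_{L^2(Q)},\qquad 0\le t\le T.
\end{equation}
Almost surely, $(\widetilde\phi,h)$ solves \eqref{det} with the additional sources $F=A^T\xi$ and $F'=\kappa b\,\xi_1e_1$. Fix such a sample. By Lemma \ref{energy}, $\widetilde\phi$ differs by at most $C|\xi|_{L^2(Q)}$, in $C([0,T];L^2)$, from the solution of \eqref{det} with the same final value. Applying Proposition \ref{obsdet} to the latter, we obtain almost surely
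\[
\|\phi(t)\|\le\|\xi(t)\|+C\beta\rho(t)\big(|\phi_1|_{L^2(Q_0)}+|\xi|_{L^2(Q)}\big).
\]
Let $\mathcal N^2$ be the expectation on the right of \eqref{obsineq}. Squaring and using \eqref{iso} gives $\E\|\phi(t)\|^2\le C\beta^2\rho(t)^2\mathcal N^2$. As $\rho$ is nondecreasing, the equation for $\psi^i$ then gives
\[
\E\|\psi^i(t)\|^2\le C\int_0^t\E\|\phi(s)\|^2ds\le C\beta^2\rho(t)^2\mathcal N^2 .
\]
These two bounds imply \eqref{obsineq}.
\end{proof}

\subsection{Proof of Theorems \ref{main}, \ref{example} and \ref{approx}}

\begin{proof}[Proof of Theorem \ref{main}]
Consider the subspace of $\mathscr U$ formed by the triples $(\phi_1|_{Q_0},\Phi_1,\Phi_2)$ that come from solutions of \eqref{adj}. By \eqref{obsineq}, the formula
\[
(\phi_1|_{Q_0},\Phi_1,\Phi_2)\longmapsto-\E\langle y^0,\phi(0)\rangle-\frac1\beta\sum_{i=1}^m\alpha_i\,\E\iint_{Q_d}My_d^i\cdot\psi^i
\]
defines a linear functional on this subspace, whose squared norm is at most the right side of \eqref{costbound}. By the Hahn--Banach and Riesz theorems, it is represented by some $u\in\mathscr U$ satisfying \eqref{costbound}. Identity \eqref{dual} gives $\E\langle y^u(T),\phi^T\rangle=0$ for every $\phi^T$, so $y^u(T)=0$. The null controls form a closed affine subspace of $\mathscr U$, and its element of least norm also satisfies \eqref{costbound}.
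\end{proof}

In the remaining two proofs we use the following consequence of It\^o's formula. If $A$ is deterministic and $\phi$ is a deterministic solution of $L^*\phi=A^T\phi$, then every solution of \eqref{state}, with arbitrary controls, satisfies
\begin{equation}\label{free}
\E\langle y(T),\phi(T)\rangle-\langle y^0,\phi(0)\rangle=\E\iint_Q\Big(u_1\chi_{G_0}+\sum_{i=1}^mv_i\chi_{G_i}\Big)\phi_1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{example}]
We build an adjoint eigenfunction that the leader cannot see; examples of this type in one dimension are in \cite{BO}. Place the origin at a relative interior point of an $(N-2)$-dimensional face of $G_1$. Let $\varphi>0$ be the first Dirichlet eigenfunction of $G$, so that $-\Delta\varphi=\lambda_1\varphi$. Take $\xi\in C_c^\infty(G\setminus\overline{G_0})$ equal to $1$ near the origin, and set
\[
f=\frac{\xi\,x\cdot\nabla\varphi}{2\lambda_1},\qquad a_{21}=-\frac{(\Delta+\lambda_1)f}{\varphi},\qquad a_{11}=a_{22}=0 .
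\]
Let $a_{12}\in C_c^\infty(G_0)$ equal $1$ on a ball $\cO_0\Subset G_0\cap\cO_d$.

Since $(\Delta+\lambda_1)(x\cdot\nabla\varphi)=-2\lambda_1\varphi$, we have $a_{21}=1$ near the origin. Also $a_{21}=0$ in $G_0$. The complement of the closed cubes in $G$ is connected, because $N\ge2$. So (H1) and (H2) hold, with $r$ small. As $a_{12}f=0$, the function
\[
\phi=e^{\lambda_1t}(f,\varphi)^T
\]
solves $L^*\phi=A^T\phi$, and $\phi_1=0$ in $Q_0$.

If all $v_i$ vanish, \eqref{free} shows that $\E\langle y(T),\phi(T)\rangle=\langle y^0,\phi(0)\rangle$ for every $u$. This proves (i).

The upper bound in (ii) is \eqref{costbound}. For the lower bound, take $y^0=\phi(0)/\|\phi(0)\|$ and any $u$ with $y^u(T)=0$. By \eqref{free} and \eqref{vsmall},
\[
\|\phi(0)\|\le C\sum_{i=1}^m|v_i|_{\mathscr H_i}\le C\beta^{-1}(1+|u|_{\mathscr U}),
\]
so $|u|_{\mathscr U}\ge c\beta-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
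If the game is approximately controllable, so is \eqref{state} with all controls free, because the equilibrium is one admissible choice of $(v_i)$.

Conversely, suppose that \eqref{state} is approximately controllable with all controls free. By \eqref{free}, deterministic solutions have the property
\begin{equation}\label{UC}
L^*\phi=A^T\phi\ \text{ in }Q,\quad\phi_1=0\ \text{ in }(0,T)\times\bigcup_{i=0}^mG_i\quad\Longrightarrow\quad\phi(T)=0 .
\end{equation}
Let $\phi^T$ be orthogonal to the range of the linear part of $u\mapsto y^u(T)$. By \eqref{dual}, the solution of \eqref{adj} has $\Phi=0$, and $\phi_1=0$ in $Q_0$. So almost every sample of $(\phi,h)$ solves \eqref{det} and satisfies the hypothesis of Proposition \ref{uc}. That proposition and \eqref{UC} give $\phi^T=0$ almost surely. The range is therefore dense.

Finally, suppose that $a_{21}\ne0$ almost everywhere on a ball $\cB\Subset G_i$, and let $\phi$ be as on the left of \eqref{UC}. Its first equation gives $\phi_2=0$ in $(0,T)\times\cB$, and Lemma \ref{prop}(ii) gives $\phi=0$. So \eqref{UC} holds, and the argument above applies.
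\end{proof}

\section{Concluding remarks}\label{secend}

For coupled systems, the followers' reaction can be a source of controllability. Under (H1) and (H2), the coupling $a_{21}$ is needed only near one follower, provided that the leader has the reverse coupling $a_{12}$ at its disposal. In the examples of Theorem \ref{example}, the price of this indirect action is proportional to the followers' penalty.

Several questions are not settled here. Theorem \ref{approx} allows any shape but gives only approximate controllability. We do not know whether null controllability holds under its assumptions, together with a sign condition on $a_{21}$ in $G_1$, when $G_1$ is a ball or an interval. The proof of Theorem \ref{main} uses the analyticity of $\phi$ near $x_0$, and does not cover coefficients that are merely bounded there. Followers who track only $y_2$, as in the second scenario of \cite{EO}, are not covered either, because the first identity in \eqref{local} is lost. Finally, our results include the unweighted functionals $J_i^2$ and $J_i^3$ of \cite{EO} under (H1), but they do not decide the problem posed there under the sole assumption that $a_{21}$ has a sign in $\cO_0$.

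\end{document}
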